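# Convexity Forces Fake Significance in Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is fitted to a non-linear ground truth function, the classical significance test has the wrong level, and in general the error can go either way. For the square function, Teng and Yuan (2020) observed that the test rejects too often and that the fitted intercept is too low. We ask whether these two signs are accidents of the example or consequences of convexity.

We prove that both follow from convexity. First, the least squares fit is biased downward at the mean of the regressors in finite samples. This holds for any continuous distribution of one regressor, and for any number of Gaussian regressors. Second, for every symmetric unimodal regressor and every noiseless, non-linear convex ground truth, the asymptotic variance of the slope is at least $6/5$ times the reported one. For a Gaussian regressor the factor is at least $3$. Both constants are sharp, and they make a nominal 5% test reject with limiting probability above 7.3% and 25.7%, respectively. The over-rejection persists, in weaker form, under independent noise and independent controls.

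## 1 Introduction

Linear regression is routinely applied to relationships that bend in one direction, such as diminishing returns or U-shaped dose responses. The fitted line then estimates the linear approximation of the ground truth function, and the classical test does not have its nominal level. Teng and Yuan (2020) call this a *fake significance level*, and illustrate it with $f^*(x)=x^2$ and $x\sim U(0,1)$. In their simulations, the 5% test for the slope rejects a true hypothesis 12.6% of the time. They also find a bias of $-0.0048$ in the intercept of the least squares estimator (LSE).

The direction of such errors matters, because a test that rejects too often produces false discoveries. For a general ground truth, the direction is undetermined. Non-linearity in the tails of the regressor makes the test reject too often, while non-linearity near the center makes it reject too rarely (Buja et al., 2019). The residual of a convex function is large in both places. This raises the question: *is convexity enough to decide in which direction linear regression errs?*

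In this work, we answer yes for the bias, and yes for the test whenever the regressor is symmetric and unimodal. We first determine the sign of the exact finite-sample bias (see Theorem 1). We then prove our main inequality: for every centered symmetric unimodal $X$ and every convex $f$,
$$\mathbb E\big[X^2\,(f(X)-\mathbb Ef(X))^2\big]\ \ge\ \tfrac65\,\operatorname{Var}(X)\operatorname{Var}(f(X))$$
(see Theorem 2). We also find the sharp constants for regression residuals under Gaussian and exponential regressors (see Theorem 3). These bounds give the direction of the error in models with several regressors as well (see Corollaries 1 and 2).

Exact examples in Section 5 show that the bounds are attained, and that convexity, symmetry and unimodality cannot simply be dropped.

## 2 Related Work

Three lines of research are close to ours.

**Inference under Misspecification** goes back to White (1980), who derived the sandwich variance of the LSE. The closest work is Buja et al. (2019). They study the ratio of the sandwich variance to the classical variance, which they call RAV, and show that without shape restrictions it can be arbitrarily close to zero or very large. Hounyo (2026) expresses the fixed-design version through a covariance between error variance and directional leverage. To our knowledge, no earlier result places this ratio above one under convexity of the ground truth.

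**Bias of Least Squares** is usually studied through its term of order $1/n$. See Cochran (1977) for the regression estimator of a mean, and Chang et al. (2023) for growing dimension. Our result concerns the exact bias and uses no expansion.

**Covariance Inequalities** state that convex functions are positively correlated once their linear parts are removed. Hu (1997) proved this for Gaussian measures. Balázs and Seppäläinen (2007) proved it on the line when one function is $x^2$, by reducing to functions with a single kink. Their result already signs the $1/n$ term of the bias. Bonnefont et al. (2023) give a determinant proof for two arbitrary convex functions. We borrow both techniques. These inequalities do not control the variance ratio, which involves the *square* of a convex residual. That square is W-shaped, and the inequality we need is false for general distributions.

## 3 Preliminaries

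We observe $n$ i.i.d. copies $(x^{(i)},y^{(i)})$ of $(x,y)\in\mathbb R^d\times\mathbb R$. The ground truth function is $f^*(x)=\mathbb E[y\mid x]$. We write $\mu=\mathbb Ex$ and $\Sigma=\operatorname{Cov}(x)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

**Assumption 1 (Moments).** Throughout, $x$ and $y$ have finite fourth moments, $\Sigma$ is invertible, and $y$ is not almost surely an affine function of $x$.

**Definition 1 (Linear Approximation).** The linear approximation $g^*(x)=w_0^*+w^{*T}x$ minimizes $\mathbb E(y-g(x))^2$ over affine $g$. The residual is $e=y-g^*(x)$. The LSE $\hat g(x)=\hat w_0+\hat w^Tx$ minimizes the empirical squared error.

**Definition 2 (Variance Ratio).** For $a\neq0$, let $T_a$ be $a^T\Sigma^{-1}(x-\mu)$ rescaled to have variance one. The variance ratio of the contrast $a^Tw^*$ is
$$\rho_a\triangleq\frac{\mathbb E[T_a^2e^2]}{\mathbb E e^2}.$$
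For $d=1$ we write $\rho$, and for the first coefficient we write $\rho_1$.

The classical *coefficient test* compares the usual $t$ statistic for $a^Tw^*$ with $u_{\alpha/2}=\bar\Phi^{-1}(\alpha/2)$. For $d=1$, the classical *model test* checks intercept and slope together. It compares $\sum_i(\hat g(x^{(i)})-g^*(x^{(i)}))^2/\hat\sigma^2$ with the $\chi^2_2$ quantile $2\log(1/\alpha)$, where $\hat\sigma^2$ is the residual mean square. The *true level* of a test is its limiting probability of rejecting the true parameter as $n\to\infty$.

The following standard lemma is a consequence of the sandwich formula (White, 1980; Buja et al., 2019).

**Lemma 1 (Limits of the Classical Statistics).** *At the true parameter, the $t$ statistic converges in distribution to $\mathcal N(0,\rho_a)$. Hence the coefficient test has true level $2\bar\Phi(u_{\alpha/2}/\sqrt{\rho_a})$. For $d=1$, the model statistic converges to $\lambda_1Z_1^2+\lambda_2Z_2^2$, where $Z_1,Z_2$ are independent standard normals, $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=1+\rho$.*

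Thus the coefficient test rejects too often exactly when $\rho_a>1$.

**Definition 3 (Symmetric Unimodal Variable).** $X$ is symmetric unimodal if $X-\mathbb EX$ has the law of $RU$, where $U\sim U(-1,1)$ and $R\ge0$ is independent of $U$.

By Khinchin's representation, this covers every symmetric density that is nonincreasing away from its center. Examples include the uniform, Gaussian, logistic, Laplace and Student distributions.

A convex function of a scalar random variable only needs to be defined on an open interval that contains the variable almost surely. We call a function *non-linear* if it is not almost surely affine. For concave functions, replace $y$ by $-y$. This reverses the bias and leaves $\rho_a$ unchanged.

## 4 Direction of the Errors

In this section, we establish a) the sign of the bias, b) sharp lower bounds on the variance ratio, and c) their consequences for the significance test. All proofs are in Appendix A.

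### 4.1 Sign of the Bias

**Theorem 1 (Downward Bias).** *Let $f^*$ be convex and non-linear. Suppose that one of the following holds:*

*(a) $d=1$, $x$ has no atoms, $n\ge2$, and the LSE coefficients are integrable;*

*(b) $x$ is Gaussian in $\mathbb R^d$ and $n\ge d+3$.*

*Then $\mathbb E\,\hat g(\mu)<g^*(\mu)$.*

**Remark:** Integrability in (a) holds for noiseless labels and Lipschitz $f^*$, since the fitted slope is then a weighted average of chord slopes. In the example of Teng and Yuan, the slope is unbiased by symmetry. Theorem 1 therefore shows that their intercept is biased downward for every $n\ge2$.

### 4.2 Lower Bounds for the Variance Ratio

**Theorem 2 (Symmetric Unimodal Regressors).** *Let $X$ be symmetric unimodal with mean $\mu$, let $f$ be convex, and assume that $X$ and $f(X)$ have finite fourth moments. Then*
$$\mathbb E\big[(X-\mu)^2(f(X)-\mathbb Ef(X))^2\big]\ \ge\ \tfrac65\operatorname{Var}(X)\operatorname{Var}(f(X)).$$
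*Equality holds when $X$ is uniform and $f(x)=|x-\mu|$.*

**Remark:** If $d=1$ and $y=f^*(x)$ is convex, the residual is a centered convex function of $x$, so $\rho\ge6/5$. Theorem 2 does not require $f(X)$ to be uncorrelated with $X$. This extra generality is used in its proof and in Corollary 1.

For residuals, the constant improves considerably in the Gaussian case. We can also settle one skewed case.

**Theorem 3 (Gaussian and Exponential Regressors).** *Let $d=1$ and $y=f^*(x)$, with $f^*$ convex and non-linear.*

*(a) If $x$ is Gaussian, then $\rho\ge3$, with equality for $f^*(x)=|x-\mu|$.*

*(b) If $x$ is exponential, then $\rho\ge1$, and the constant cannot be improved.*

### 4.3 Significance Test

We now add noise and further regressors. The first corollary describes a randomized dose $x_1$. The baseline response $\xi$ and the individual slope $\eta$ may depend on the other regressors and on unobserved variables in any way.

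**Corollary 1 (Independent Controls).** *Let $y=f(x_1)+\eta x_1+\xi$, where $f$ is convex and non-linear and $f(x_1),\eta,\xi$ have finite fourth moments. Suppose that $x_1$ is symmetric unimodal and independent of $\omega=(\eta,\xi,x_2,\dots,x_d)$. Let*
$$\theta=\frac{\mathbb E\operatorname{Var}(e\mid\omega)}{\mathbb Ee^2}\in(0,1]$$
*be the share of residual variance due to $x_1$. Then*
$$\rho_1\ge1+\theta/5,$$
*so the coefficient test for $w_1^*$ has true level greater than $\alpha$. If $d=1$ and $\alpha\le0.1$, the model test has true level at least $\alpha^{10/(10+\theta)}>\alpha$.*

The second corollary allows correlated regressors. It covers a response recorded on the wrong scale, such as $\exp(b^Tx)$, and a model that is linear except for one convex term.

**Corollary 2 (Correlated Gaussian Regressors).** *Let $x\sim\mathcal N(\mu,\Sigma)$ and $y=f(b^Tx)+c^Tx+\epsilon$, where $b\ne0$, $f$ is convex, and $\epsilon$ is centered and independent of $x$. Let $\theta=1-\mathbb E\epsilon^2/\mathbb Ee^2$. Then for every $a\neq0$,*
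$$\rho_a\ \ge\ 1+2\theta\,\frac{(a^Tb)^2}{(a^T\Sigma^{-1}a)(b^T\Sigma b)}.$$
*In particular, no contrast of the slopes has true level below $\alpha$.*

## 5 Examples

All examples in this section have noiseless labels. The values are calculated rather than simulated, with details in Appendix B.

### 5.1 Convex Scenarios

**Table 1: True level of the nominal 5% coefficient test**

| Regressor | Ground truth | $\rho$ | True level |
|---|---|---|---|
| Uniform | $\lvert x-\mu\rvert$ | $6/5$ | 7.36% |
| Uniform | $x^2$ | $11/7$ | 11.79% |
| Gaussian | $\lvert x-\mu\rvert$ | $3$ | 25.78% |
| Gaussian | $x^2$ | $5$ | 38.07% |

The first and third rows attain our lower bounds. The second row is the example of Teng and Yuan, and it agrees with their simulated value of $12.63\%\pm1.37\%$.

### 5.2 Scenarios Outside the Assumptions

In each of the following cases, the classical test rejects too rarely.

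1. **Without convexity.** For $x\sim U(-1,1)$ and $f^*(x)=\operatorname{sign}(x)$, we have $\rho=2/5$.
2. **Without unimodality.** Let $x=0$ with small probability $\varepsilon$, and let $x$ be a random sign otherwise. For $f^*(x)=x^2$, we have $\rho=\varepsilon/(1-\varepsilon)$.
3. **Without symmetry.** Let $x$ be Gamma distributed with shape $k<1$. For $f^*(x)=(t-x)_+$, we have $\rho\to k$ as $t\downarrow0$.
4. **With only joint convexity.** For $x$ uniform on the unit disc and $f^*(x)=\|x\|$, we have $\rho_a=4/5$ for every $a$.

## 6 Conclusion

We have shown that convexity fixes the direction of two errors of linear regression: the fit is too low at the mean, and for symmetric unimodal regressors the slope looks more precise than it is. The bounds on the variance ratio are sharp. General skewed regressors remain open. We conjecture that $\rho\ge1$ for every log-concave regressor, with the exponential distribution as the extreme case. We have proved this only for symmetric and exponential distributions.

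## Broader Impact

A reader who knows only that an effect is convex or concave can, under our conditions, tell in which direction a published classical p-value errs. Our lower bounds are not a correction, because the true inflation may be much larger. Valid inference still requires a robust variance estimate.

## A Proofs

### A.1 The Proof of Theorem 1

The LSE is linear in the labels. After conditioning on the regressors, we may therefore take $y=f^*(x)$. Note that $g^*(\mu)=\mathbb Ef^*(x)$.

**Part (a).** Draw $N=n+1$ points, which are distinct almost surely. Let $\hat g_{-i}$ be the LSE without point $i$, and let $\hat e_i$ be the residuals of the fit to all $N$ points. With $\bar x$ their mean, put
$$S=\sum_i(x^{(i)}-\bar x)^2,\qquad h(z)=\frac1N+\frac{(z-\bar x)^2}{S},\qquad \psi(z)=\frac1{1-h(z)}.$$
Each leverage $h(x^{(i)})$ is less than one, because the other points determine a line. Hence $\psi$ is strictly convex on the convex hull of the sample.

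The standard leave-one-out identity gives $f^*(x^{(i)})-\hat g_{-i}(x^{(i)})=\hat e_i\psi(x^{(i)})$. Since $x^{(i)}$ is independent of $\hat g_{-i}$,
$$g^*(\mu)-\mathbb E\hat g(\mu)=\frac1N\,\mathbb E\sum_i\hat e_i\psi(x^{(i)}).\tag{1}$$

We sign this sum by the determinant argument of Bonnefont et al. (2023). Sort the points in increasing order. For a function $f$, let $M_f$ be the $N\times3$ matrix with rows $(1,x^{(i)},f(x^{(i)}))$. Subtracting the fitted line from the last column of $M_{f^*}$ shows that
$$\det(M_{f^*}^TM_\psi)=NS\sum_i\hat e_i\psi(x^{(i)}).$$
By the Cauchy–Binet formula, the left side is the sum of the products of corresponding $3\times3$ minors. By convexity, the minors of $M_{f^*}$ are nonnegative and those of $M_\psi$ are positive.

The sum in (1) is thus nonnegative, and it is positive unless $f^*$ is affine on the sample. If $f^*$ were affine on almost every sample, Fubini's theorem would make it almost surely affine. Therefore (1) is positive.

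**Part (b).** By affine invariance, take $x\sim\mathcal N(0,I_d)$. Put
$$\delta_i=x^{(i)}-\bar x,\qquad S=\sum_i\delta_i\delta_i^T,\qquad c_i=S^{-1}\delta_i.$$
Then $\hat w=\sum_ic_iy^{(i)}$ and $\hat g(0)=\bar y-\hat w^T\bar x$. The sum $\sum_i\|c_i\|^2=\operatorname{tr}S^{-1}$ has finite mean for $n\ge d+3$, so $\hat g(0)$ is integrable by Hölder's inequality.

The law of $(c_1,\delta_1)$ is invariant under simultaneous orthogonal maps, and $\delta_1^Tc_1>0$. Hence $\mathbb E[c_1\mid\delta_1]=\lambda(\|\delta_1\|)\delta_1$ for a positive function $\lambda$. Since $\bar x$ is independent of $(c_1,\delta_1)$,
$$g^*(0)-\mathbb E\hat g(0)=n\,\mathbb E\big[\lambda(\|\delta_1\|)\,\delta_1^T\bar x\;f^*(\delta_1+\bar x)\big].$$
Let $F(r)$ be the average of $f^*(rv)$ over unit vectors $v$. Average over simultaneous orthogonal maps of $(\delta_1,\bar x)$, and then over the sign of $\bar x$. The right side becomes
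$$\frac n2\,\mathbb E\Big[\lambda(\|\delta_1\|)\,\delta_1^T\bar x\,\big(F(\|\delta_1+\bar x\|)-F(\|\delta_1-\bar x\|)\big)\Big].$$
The function $F$ is even and convex, so it is nondecreasing on $[0,\infty)$. The integrand is therefore nonnegative.

Finally, $f^*(z)+f^*(-z)>2f^*(0)$ for some $z$, since otherwise $f^*$ would also be concave. Thus $F$ is strictly increasing on a half-line. As $(\delta_1,\bar x)$ has a positive density, the expectation is positive. ∎

### A.2 The Proof of Theorem 2

We first reduce to piecewise linear functions. Let $f_k$ be the maximum of supporting lines of $f$ at the first $k$ points of a dense sequence in its domain. Then $f_k\uparrow f$ and $|f_k|\le|f_1|+|f|$, so $f_k(X)\to f(X)$ in $L^4$. Both sides of the inequality are continuous under this convergence. It suffices to treat
$$f(x)=\text{affine function}+\sum_{j=1}^Jc_j(x-t_j)_+,\qquad c_j\ge0.\tag{2}$$

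The rest has three parts. Lemma 2 treats the uniform distribution, Lemma 3 describes what happens as its interval grows, and the last step averages over the length of the interval. Throughout, $U\sim U(-1,1)$.

**Lemma 2 (Uniform Case).** *For $f$ as in (2), $\ \mathbb E[U^2(f(U)-\mathbb Ef(U))^2]\ge\frac25\operatorname{Var}f(U)$.*

*Proof.* Let $W=U^2-\frac25$, so that $\mathbb EW=-\frac1{15}$, $\mathbb E[WU]=0$ and $\mathbb E[WU^2]=\frac1{15}$. For functions of $U$, define the symmetric bilinear form
$$B(f,g)=\mathbb E[W(f-\mathbb Ef)(g-\mathbb Eg)]-15\,\mathbb E[WUf]\,\mathbb E[WUg].$$
It is enough to prove $B(f,f)\ge0$. The form vanishes when either argument is affine, and $(x-s)_+$ differs from $(s-x)_+$ by an affine function. By (2), it therefore suffices to prove $B(u,v)\ge0$ for
$$u\propto(s-x)_+,\qquad v\propto(x-t)_+,\qquad -1<s\le t<1,$$
normalized so that $\mathbb Eu=\mathbb Ev=1$. Since $uv=0$,
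$$B(u,v)=\mathbb EW-\mathbb E[Wu]-\mathbb E[Wv]-15\,\mathbb E[WUu]\,\mathbb E[WUv].$$
Direct integration gives
$$\mathbb E[Uv]=\frac{2+t}3,\qquad \mathbb E[U^2v]=\frac{3+2t+t^2}6,\qquad \mathbb E[U^3v]=\frac{4+3t+2t^2+t^3}{10}.$$
With $P(t)=4+5t+6t^2+3t^3$, this and its mirror image yield
$$\mathbb E[Wv]=\frac{3+10t+5t^2}{30},\qquad \mathbb E[WUv]=\frac{P(t)}{30},$$
$$\mathbb E[Wu]=\frac{3-10s+5s^2}{30},\qquad \mathbb E[WUu]=-\frac{P(-s)}{30}.$$
Put $p=t-s\ge0$ and $q=st$. Then
$$\begin{aligned}60B(u,v)&=P(-s)P(t)-16-20(t-s)-10(s^2+t^2)\\&=14p^2+12p^3+3q+6pq-15p^2q+6q^2+18pq^2-9q^3.\end{aligned}$$

If $q\le0$, then $|q|\le p^2/4$. The only terms that can be negative are $3q$ and $6pq$, and they are absorbed by $14p^2$ and $12p^3$.

If $q>0$, then $p,q\le1$. Hence $3q+6q^2\ge9q^3$ and $14p^2+6pq\ge15p^2q$. ∎

**Lemma 3 (Growing Intervals).** *Let $f$ be as in (2), with $f(0)=0$. For $r\ge0$, define*
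$$A(r)=\mathbb Ef(rU),\qquad C(r)=\mathbb E[(3U^2-1)f(rU)],\qquad V(r)=\operatorname{Var}f(rU).$$
*Then $A$, $2C-A$ and $V-A^2/6$ vanish at $0$ and are nondecreasing.*

*Proof.* All three functions are continuous and vanish at $0$. We can write $f$ as a multiple of $x$ plus a nonnegative combination of functions $(\pm x-t)_+$ with $t\ge0$. The multiple of $x$ contributes nothing to $A$ or $C$. For $(\pm x-t)_+$,
$$A(r)=\frac12\int_0^1(rz-t)_+\,dz,\qquad 2C(r)-A(r)=\frac12\int_0^1(6z^2-3)(rz-t)_+\,dz.$$
The first expression is nondecreasing. The second vanishes for $r\le t$. For $r>t$, its derivative is $\frac34\tau^2(1-\tau^2)\ge0$, where $\tau=t/r$. By linearity, $A$ and $2C-A$ are nondecreasing for $f$.

For the last claim, let $M(r)=\mathbb Ef(rU)^2$, so that $V-A^2/6=M-\frac76A^2$. For any continuous $\psi$ and $r>0$,
$$r\frac{d}{dr}\mathbb E\psi(rU)=\frac{\psi(r)+\psi(-r)}2-\mathbb E\psi(rU).\tag{3}$$
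Fix $r>0$, and write $f(rz)=\gamma+\beta z-k(z)$ on $[-1,1]$, where $\gamma+\beta z$ is the chord. Then $k$ is concave, $k(\pm1)=0$ and $k(0)=\gamma$. Let $\kappa=\mathbb Ek(U)$ and $\nu=\mathbb E[Uk(U)]$. We have $A=\gamma-\kappa$, and (3) gives $rA'=\kappa$ and
$$rM'=\tfrac23\beta^2+2\beta\nu+2\gamma\kappa-\mathbb Ek^2\ \ge\ -\tfrac32\nu^2+2\gamma\kappa-\mathbb Ek^2.$$
Consequently,
$$r\big(M-\tfrac76A^2\big)'\ \ge\ \tfrac73\kappa^2-\tfrac13\gamma\kappa-\mathbb Ek^2-\tfrac32\nu^2.\tag{4}$$

Let $\Lambda_s$ be the tent function with base $[-1,1]$, apex at $s$ and height $2$. It satisfies
$$\mathbb E\Lambda_s=1,\qquad \mathbb E\Lambda_s^2=\tfrac43,\qquad \mathbb E[U\Lambda_s]=\tfrac s3.$$
The function $k$ is a nonnegative combination of tents, one for each kink, and the weights sum to $\kappa$. The triangle inequality gives
$$\gamma\le2\kappa,\qquad \mathbb Ek^2\le\tfrac43\kappa^2,\qquad|\nu|\le\tfrac13\kappa.$$
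(The middle bound is Favard's inequality.) Thus the right side of (4) is at least $(\frac73-\frac23-\frac43-\frac16)\kappa^2\ge0$. ∎

We also need a standard form of Chebyshev's association inequality.

**Lemma 4 (Single Crossing).** *Let $G$ be nondecreasing. Suppose that $\mathbb E\psi(R)=0$, and that $\psi(r)>0$ implies $\psi(r')>0$ for all $r'>r$. Then $\mathbb E[G(R)\psi(R)]\ge0$, provided the product is integrable.*

*Proof.* If $\psi(R)=0$ almost surely, there is nothing to prove. Otherwise, choose a constant $c$ between the values of $G$ on $\{\psi\le0\}$ and its values on $\{\psi>0\}$. Then $(G-c)\psi\ge0$ everywhere. ∎

We now finish the proof. Take $\mu=0$, $f(0)=0$ and $X=RU$. Write $A,C,V$ for the functions of Lemma 3 evaluated at $R$, and let $m=\mathbb Ef(X)=\mathbb EA\ge0$. All expectations below are finite, because $f$ is Lipschitz and $\mathbb ER^4<\infty$.

Expand $f(RU)-m=(f(RU)-A)+(A-m)$, and apply Lemma 2 given $R$:
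$$\begin{aligned}3\,\mathbb E[U^2(f(RU)-m)^2\mid R]&\ge\tfrac65V+2C(A-m)+(A-m)^2\\&=\Psi+(2C-A)(A-m)+\tfrac45(A-m)^2,\end{aligned}\tag{5}$$
where
$$\Psi=\tfrac65\big(V-\tfrac16A^2\big)+\tfrac75A(A-m)+\tfrac15m^2.$$
Lemmas 3 and 4 give three inequalities.

- $\mathbb E[R^2(2C-A)(A-m)]\ge0$, since $R^2(2C-A)$ and $A-m$ are nondecreasing in $R$, and $A-m$ has mean zero.
- $\operatorname{Cov}(R^2,V-A^2/6)\ge0$, since both are nondecreasing in $R$.
- $\operatorname{Cov}(R^2,A(A-m))\ge0$. Indeed, $A(A-m)$ has mean $\operatorname{Var}A\ge0$. Wherever it exceeds this mean we have $A>m$, so it is nondecreasing from that point on.

Multiply (5) by $R^2$ and take expectations. The three inequalities show that
$$3\,\mathbb E[X^2(f(X)-m)^2]\ \ge\ \mathbb E[R^2\Psi]\ \ge\ \mathbb ER^2\cdot\mathbb E\Psi.$$
Since $\mathbb ER^2=3\operatorname{Var}X$ and $\mathbb E\Psi=\frac65(\mathbb EV+\operatorname{Var}A)=\frac65\operatorname{Var}f(X)$, the inequality follows.

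For $X=U$ and $f(x)=|x|$, the two sides are $\frac1{30}$ and $\frac65\cdot\frac13\cdot\frac1{12}=\frac1{30}$. ∎

### A.3 The Proof of Theorem 3

Let $r_t$ be the residual of $(x-t)_+$ after subtracting its linear approximation. Taking residuals is linear and continuous in $L^4$. By the reduction (2), the bound $\rho\ge\lambda$ follows once we prove
$$\mathbb E[(T^2-\lambda)\,r_sr_t]\ge0\qquad\text{for all }s\le t,\tag{6}$$
where $T$ is the standardized regressor.

**Part (a).** Take $x\sim\mathcal N(0,1)$. Put $u=(s-x)_+$, $v=(x-t)_+$, $u_j=\mathbb E[(-x)^ju]$ and $v_j=\mathbb E[x^jv]$. Then
$$r_s=u-u_0+u_1x,\qquad r_t=v-v_0-v_1x,\qquad uv=0.$$
Expanding the product gives
$$\mathbb E[(x^2-3)r_sr_t]=u_3v_1+u_1v_3-6u_1v_1-u_2v_0-u_0v_2+4u_0v_0.$$
Integration by parts yields
$$v_0=\phi(t)-t\bar\Phi(t),\quad v_1=\bar\Phi(t),\quad v_2=v_0+\phi(t),\quad v_3=3v_1+t\phi(t).$$
The same formulas hold for $u_j$ with $-s$ in place of $t$. In terms of the hazard function $H=\phi/\bar\Phi$, we obtain
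$$\frac{\mathbb E[(x^2-3)r_sr_t]}{\bar\Phi(-s)\bar\Phi(t)}=(t+s)\big(H(t)-H(-s)\big)-2st.\tag{7}$$

The function $H$ is increasing and convex on $\mathbb R$ (Sampford, 1953). The first term in (7) is therefore nonnegative, which settles the case $st\le0$. Since (7) is unchanged by $(s,t)\mapsto(-t,-s)$, only the case $0<s\le t$ remains. We claim that
$$H(s)-H(-s)\ge s\qquad(s>0).\tag{8}$$
Given (8), convexity shows that the slope of $H$ over $[-s,t]$ is at least $\frac12$. Then (7) is at least $\frac12(t+s)^2-2st\ge0$, as required.

Inequality (8) is equivalent to $G(s)\ge0$, where $G=\phi\,(2\Phi-1)-s\Phi\bar\Phi$. We compute
$$G'=2\phi^2-\Phi\bar\Phi,\qquad G''=\phi\,(2\Phi-1-4s\phi).$$
The ratio $(2\Phi-1)/(s\phi)=2\int_0^1e^{s^2(1-z^2)/2}\,dz$ increases from $2$ to $\infty$. Hence $G'$ first decreases and then increases to its limit $0$. Since $G'(0)=\frac1\pi-\frac14>0$, the function $G$ first increases and then decreases. Together with $G(0)=G(\infty)=0$, this proves (8).

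Finally, (7) vanishes at $s=t=0$, which gives equality for $|x|$.

**Part (b).** Take $x\sim\operatorname{Exp}(1)$ and $W=T^2-1=x^2-2x$. Kinks at $t\le0$ have zero residual, so let $0<s\le t$. The linear approximation of $(x-t)_+$ is $e^{-t}((t+1)x-t)$. We have $\mathbb EW=0$, $\mathbb E[Wx]=2$, $\mathbb E[Wx^2]=12$, and
$$p_t\triangleq e^t\,\mathbb E[W(x-t)_+]=t^2+2t+2,$$
$$q_t\triangleq e^t\,\mathbb E[Wx(x-t)_+]=t^3+4t^2+10t+12.$$
Using $(x-s)_+(x-t)_+=(x-s)(x-t)_+$, we get
$$\begin{aligned}e^{s+t}\,\mathbb E[Wr_sr_t]={}&e^s(q_t-sp_t)-\big[(s+1)q_t-sp_t\big]-\big[(t+1)q_s-tp_s\big]\\&+12(s+1)(t+1)-2s(t+1)-2t(s+1)\\={}&(e^s-1-s)D-s^2\big[t^2+5t+6+(t+1)s\big],\end{aligned}$$
where $D=q_t-sp_t=2t^2+8t+12+(t-s)p_t$. Since $p_t\ge2$,
$$\frac D2\ge t^2+5t+6-s,\qquad \frac D6\ge\frac{t^2+4t+6}3.$$
Combining these with $e^s-1-s\ge s^2/2+s^3/6$ gives
$$e^{s+t}\,\mathbb E[Wr_sr_t]\ \ge\ \frac{s^3(t^2+t)}3\ \ge\ 0.$$
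This is (6) with $\lambda=1$. Sharpness follows from the Gamma calculation in Appendix B with $k=1$. ∎

### A.4 The Proof of Corollary 1

Let $T$ be $x_1$ standardized. Since $\Sigma$ is block diagonal, this is the variable in Definition 2. Put $\zeta=\mathbb E[e\mid\omega]$, so that $\mathbb E\zeta=0$. Given $\omega$,
$$e-\zeta=f(x_1)-\mathbb Ef(x_1)+(\eta-w_1^*)(x_1-\mu_1)$$
is a centered, convex and non-linear function of $x_1$. In particular, $\theta>0$.

Because $\mathbb ET^3=0$, the quantity $K=\mathbb E[T^2(e-\zeta)\mid\omega]$ does not depend on $\omega$. Theorem 2 gives
$$\mathbb E[T^2e^2\mid\omega]\ \ge\ \tfrac65\operatorname{Var}(e\mid\omega)+2K\zeta+\zeta^2.$$
Taking expectations proves $\rho_1\ge1+\theta/5$.

For the model test, Lemma 1 gives $\lambda_1+\lambda_2\ge2+\theta/5$. Shrinking both weights only lowers the rejection probability, so we may assume equality. Put
$$L=\frac{10}{10+\theta}\log\frac1\alpha\ \ge2,\qquad \delta=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}.$$
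In polar coordinates with a uniform angle $\vartheta$, the rejection probability is $\mathbb E\exp\big(-L/(1+\delta\cos2\vartheta)\big)$. Pairing opposite values of the cosine, we see that it is at least $e^{-L}=\alpha^{10/(10+\theta)}$ provided that
$$e^{Lz/(1+z)}+e^{-Lz/(1-z)}\ge2\qquad(0\le z<1).$$
For $L=2$, the left side equals $2$ at $z=0$. Its derivative is nonnegative because $\frac{2z}{1-z^2}\ge\log\frac{1+z}{1-z}$. The case $L>2$ follows by applying Jensen's inequality to the power $L/2$. ∎

### A.5 The Proof of Corollary 2

Let $Z$ be $b^Tx$ standardized, and let $r(Z)$ be the residual of $f(b^Tx)$ after regression on $(1,Z)$. Since $\mathbb E[x\mid Z]$ is affine, $r(Z)$ is uncorrelated with $x$. Therefore $e=r(Z)+\epsilon$ and $\mathbb Er^2=\theta\,\mathbb Ee^2$.

The squared correlation of $T_a$ and $Z$ is
$$\kappa=\frac{(a^Tb)^2}{(a^T\Sigma^{-1}a)(b^T\Sigma b)},$$
and $\mathbb E[T_a^2\mid Z]=1+\kappa(Z^2-1)$. By Theorem 3(a),
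$$\mathbb E[T_a^2e^2]=\mathbb Ee^2+\kappa\,\mathbb E[(Z^2-1)r^2]\ \ge\ (1+2\kappa\theta)\,\mathbb Ee^2.\qquad∎$$

## B Example Details

**Square function.** After an affine change of variable, the residual is proportional to $U^2-\frac13$ in the uniform case. Its second moment is $\frac4{45}$ and $\mathbb E[U^2(U^2-\frac13)^2]=\frac{44}{945}$, so $\rho=\frac{11}7$. In the Gaussian case, $\rho=\mathbb E[Z^2(Z^2-1)^2]/2=5$.

**Sign function.** Here $e=\operatorname{sign}(x)-\frac32x$. We have $\mathbb Ee^2=\frac14$ and $\mathbb E[x^2e^2]=\frac1{30}$, so $\rho=\frac25$.

**Three-point regressor.** Here $e=x^2-(1-\varepsilon)$. We have $\mathbb Ee^2=\varepsilon(1-\varepsilon)$ and $\mathbb E[x^2e^2]/\mathbb Ex^2=\varepsilon^2$, so $\rho=\varepsilon/(1-\varepsilon)$.

**Gamma regressor.** Let $x$ have any shape $k>0$ and scale one, so that its mean and variance both equal $k$. Rescale $(t-x)_+$ to a function $f_t$ with $\mathbb Ef_t^2=1$. By the Cauchy–Schwarz inequality, $\mathbb Ef_t\le\mathbb P(x<t)^{1/2}\to0$, and also $\mathbb E[xf_t]\le t\,\mathbb Ef_t\to0$. The coefficients of the linear approximation thus tend to zero. Hence $\mathbb Ee^2\to1$ and $\mathbb E[(x-k)^2e^2]\to k^2$, which gives $\rho\to k$.

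**Disc.** By symmetry $e=\|x\|-\frac23$, and $\mathbb E\|x\|^j=2/(j+2)$. Rotation invariance gives
$$\rho_a=\frac{\mathbb E[\|x\|^2e^2]}{\mathbb E\|x\|^2\,\mathbb Ee^2}=\frac{1/45}{(1/2)(1/18)}=\frac45.$$
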